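\documentclass[letterpaper,10pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Equilibria of Chinese Auctions with Continuous Budgets\\ and Positive Valuations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Chinese auction, each player divides a budget of tickets among several baskets, one per item, and each item is raffled among the tickets in its basket. Br\^{a}nzei, Forero, Larson, and Miltersen showed that a pure Nash equilibrium exists when the budgets are continuous and the valuations are strictly positive. The obstacle is that the utilities are discontinuous where a basket is empty. We give a half-page proof that rests only on Brouwer's fixed point theorem. We put a fixed floor under the basket totals in the formula for marginal utility, take one fixed point, and show with one chain of inequalities that every basket lies above the floor. The fixed point is then an exact equilibrium. The argument needs no passage to a limit and no existence theorem for games. It also covers zero valuations and costly tickets, provided that each item has positive value for at least two players who are able to bid.
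\end{abstract}

\section{Introduction}

A Chinese auction is a collection of simultaneous raffles. Every item has its own basket, the players decide how to split their tickets among the baskets, and a player's chance of receiving an item is her fraction of the tickets in its basket. The game is a multi-prize version of the contest of Tullock \cite{Tullock80}. It is also studied as the lottery Blotto game, as the proportional-share mechanism, and as a form of the trading post game of Shapley and Shubik \cite{SS77}. Its utilities are discontinuous, because an arbitrarily small ticket in an empty basket raises the chance of winning from zero to one. The classical existence theorems for concave games therefore do not apply directly.

Br\^{a}nzei, Forero, Larson, and Miltersen \cite[Theorem 5]{BFLM12} prove that a pure Nash equilibrium exists for all continuous budgets and all strictly positive valuations; they attribute an earlier announcement of existence to Matros \cite{Matros07}. They use the theorem of Reny \cite{Reny99} on discontinuous games, and verify its hypothesis of better-reply security by constructing a deviation at limit points of the graph of the payoff function. Br\^{a}nzei, Gkatzelis, and Mehta \cite{BGM17} take the same route for CES utilities. Xu, Zenou, and Zhou \cite{XZZ22} study contests on networks and characterize their equilibria by variational inequalities. Deng, Gan, Li, Li, and Qi \cite{DGLLQ24} treat the case where each prize is contested by two players who value it equally, and apply Brouwer's theorem to the Lagrange multipliers of the budget constraints. Ghosh \cite[Lemma E.1]{Ghosh26} shows that the equilibria form a nonempty compact set in more general lottery Blotto and trading post games, starting from an analysis of best responses as the opposing bids on an item tend to zero.

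The argument closest to ours, and the most elementary earlier proof that we know, is due to Feldman, Lai, and Zhang \cite[Theorem 1 and Appendix A]{FLZ05}. It predates \cite{BFLM12}, simplifies a more general proof of Zhang \cite{Zhang05}, and assumes of the valuations only that each item has positive value for two players. They add an outside bid of $\varepsilon$ to every basket, obtain an equilibrium of the perturbed game from the theorem of Rosen \cite{Rosen65}, and let $\varepsilon$ tend to zero. Further lemmas about the perturbed equilibria are then needed to show that a limit point is an equilibrium of the original game.

We reprove the theorem of \cite{BFLM12} without any limit. In the formula for marginal utility we replace the total weight $X_j$ of basket $j$ by $\max\{X_j,\varepsilon\}$. Unlike $X_j+\varepsilon$, this equals $X_j$ as soon as $X_j \geq \varepsilon$. One value of $\varepsilon$ and one fixed point therefore suffice, and the discontinuity is dealt with by the single estimate (\ref{eq:floor}) below. The same proof gives the theorem of \cite{FLZ05}.

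The ingredients are familiar. The fixed point step is a classical lemma of Hartman and Stampacchia \cite{HS66}. Truncating a singular term and then showing that the truncation is inactive is a standard device in analysis. The observation that some player would want to enter a nearly empty basket underlies both \cite{FLZ05} and \cite{BFLM12}. Our contribution is the short proof obtained by combining them; the existence statements themselves are known.

\section{The Model}

There are players $N=\{1,\ldots,n\}$ and items $M=\{1,\ldots,m\}$. Player $i$ has a budget $w_i \geq 0$ and a valuation $v_{i,j}\geq 0$ for each item $j$. No symmetry is assumed. The budgets are \emph{continuous}, meaning that the strategy set of player $i$ is the simplex
\[
S_i=\Big\{y\in\mathbb{R}^m_{\geq 0} \;:\; \sum_{j \in M} y_j=w_i\Big\}.
\]
In a profile $x \in S = S_1\times\cdots\times S_n$, player $i$ puts weight $x_{i,j}$ in basket $j$. We write $X_j=\sum_{i \in N} x_{i,j}$ for the total weight in basket $j$, and $V_i=\sum_{j \in M} v_{i,j}$ for the value of all the items to player $i$.

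\begin{definition}
At the profile $x$, player $i$ wins item $j$ with probability $\sigma_{i,j}(x)=x_{i,j}/X_j$ if $X_j>0$, and $\sigma_{i,j}(x)=0$ if $X_j=0$. Her utility is
\[
u_i(x)=\sum_{j \in M} v_{i,j}\,\sigma_{i,j}(x).
\]
The profile is a \emph{pure Nash equilibrium} if $u_i(y,x_{-i})\leq u_i(x)$ for all $i\in N$ and $y\in S_i$.
\end{definition}

Section \ref{sec:given} proves the main theorem and then weakens the assumption on the valuations. Section \ref{sec:costly} applies the argument to players who pay for their tickets. The appendix recalls how the one lemma we use follows from Brouwer's theorem.

\section{Given Tickets} \label{sec:given}

The following lemma is Brouwer's theorem applied to the map that moves each $x_i$ by $g_i(x)$ and projects the result back onto $K_i$.

\begin{lemma}[Hartman and Stampacchia \cite{HS66}] \label{lem:hs}
Let $K_1,\ldots,K_n\subseteq\mathbb{R}^m$ be nonempty, compact, and convex, let $K$ be their product, and let $g_1,\ldots,g_n:K\to\mathbb{R}^m$ be continuous. Then there is a point $x\in K$ such that $g_i(x)\cdot(y-x_i)\leq 0$ for all $i$ and all $y\in K_i$.
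\end{lemma}

\subsection{Positive Valuations}

\begin{theorem}[{\cite[Theorem 5]{BFLM12}}] \label{thm:main}
If $v_{i,j}>0$ for all $i$ and $j$, then for any continuous budgets the Chinese auction has a pure Nash equilibrium.
\end{theorem}

\begin{proof}
A player with no budget has one strategy and affects nobody, and a lone player wins every item by spreading her budget evenly. So assume that $n\geq 2$ and that all budgets are positive. Fix $\varepsilon$ with
\begin{equation} \label{eq:eps}
0<\varepsilon<\frac{w_i\, v_{i,j}}{2V_i} \qquad \text{for all } i \text{ and } j.
\end{equation}
For $x \in S$ define
\begin{equation} \label{eq:g}
p_j(x)=\max\{X_j,\varepsilon\}, \qquad
g_{i,j}(x)=\frac{v_{i,j}}{p_j(x)}\left(1-\frac{x_{i,j}}{p_j(x)}\right).
\end{equation}
These functions are continuous on all of $S$. Lemma \ref{lem:hs} gives a profile $x\in S$ such that, with $p$ and $g$ evaluated at $x$ from now on,
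\begin{equation} \label{eq:vi}
\sum_{j \in M} g_{i,j}\,(y_j-x_{i,j})\leq 0 \qquad \text{for all } i\in N \text{ and } y\in S_i.
\end{equation}

\emph{Every basket lies above the floor.} Fix an item $j$. Since $n\geq 2$, some player $i$ has $x_{i,j}\leq p_j/2$. Apply (\ref{eq:vi}) to the strategy $y$ that puts her whole budget on $j$. This gives the middle inequality in
\begin{equation} \label{eq:floor}
\frac{w_i\,v_{i,j}}{2p_j}
\;\leq\; w_i\,g_{i,j}
\;\leq\; \sum_{k \in M} x_{i,k}\,g_{i,k}
\;=\; \sum_{k \in M} v_{i,k}\,\frac{x_{i,k}}{p_k}\left(1-\frac{x_{i,k}}{p_k}\right)
\;\leq\; V_i.
\end{equation}
By (\ref{eq:eps}) we get $p_j>\varepsilon$, and hence $X_j=p_j>0$.

\emph{No deviation is profitable.} Fix a player $i$, a strategy $y\in S_i$, and an item $j$, and let $a=X_j-x_{i,j}$ be the weight of the other players in basket $j$. Since $p_j=X_j$, we have $g_{i,j}=v_{i,j}\,a/X_j^2$. It follows that
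\begin{equation} \label{eq:tangent}
v_{i,j}\big(\sigma_{i,j}(y,x_{-i})-\sigma_{i,j}(x)\big)\;\leq\; g_{i,j}\,(y_j-x_{i,j}).
\end{equation}
Indeed, if $a>0$, this says that the concave function $t\mapsto v_{i,j}\,t/(a+t)$ lies below its tangent at $t=x_{i,j}$. If $a=0$, it holds because $\sigma_{i,j}(x)=1$ and $g_{i,j}=0$. Summing (\ref{eq:tangent}) over $j$ and using (\ref{eq:vi}) yields $u_i(y,x_{-i})\leq u_i(x)$.
\end{proof}

The rule for empty baskets enters only in the case $a=0$, through the bound $\sigma_{i,j}(y,x_{-i})\leq 1$. The proof is therefore unchanged if an item without bids is awarded at random.

\subsection{Zero Valuations}

An equilibrium can fail to exist when some item has positive value for only one player \cite{FLZ05,BFLM12}. Two interested players per item are enough.

\begin{theorem}[{\cite[Theorem 1]{FLZ05}}] \label{thm:zero}
Suppose that the budgets are continuous and positive, and that each item has positive value for at least two players. Then the Chinese auction has a pure Nash equilibrium.
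\end{theorem}

\begin{proof}
Make two changes in the proof of Theorem \ref{thm:main}. Impose (\ref{eq:eps}) only for the pairs with $v_{i,j}>0$. In (\ref{eq:floor}), take two players with positive value for item $j$ and let $i$ be one whose weight in basket $j$ is no larger than the other's, so that again $x_{i,j}\leq p_j/2$. All other steps use only that the valuations are nonnegative.
\end{proof}

\section{Costly Tickets} \label{sec:costly}

With costly tickets there is no budget constraint. Player $i$ chooses any $x_i\in\mathbb{R}^m_{\geq 0}$ and has utility $\sum_{j \in M}\big(v_{i,j}\,\sigma_{i,j}(x)-x_{i,j}\big)$. This game splits into single-prize lotteries of the kind studied by Hillman and Riley \cite{HR89}, and existence for positive valuations is derived from Reny's theorem in \cite[Theorem 10]{BFLM12}. The floor works here as well. Some competition is needed, since a lone player has no optimal bid on an item she values.

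\begin{theorem} \label{thm:costly}
If each item has positive value for at least two players, then the Chinese auction with costly continuous tickets has a pure Nash equilibrium.
\end{theorem}

\begin{proof}
For player $i$, a bid above $v_{i,j}$ on item $j$ is always worse than a bid of zero. It is thus enough to find an equilibrium with the strategy sets $K_i=\prod_{j \in M}[0,v_{i,j}]$. Choose $\varepsilon>0$ smaller than half of every positive valuation, and define $p$ and $g$ by (\ref{eq:g}). Lemma \ref{lem:hs}, applied to the functions $g_{i,j}-1$, gives a profile $x$ with
\begin{equation} \label{eq:vicost}
\sum_{j \in M} (g_{i,j}-1)(y_j-x_{i,j})\leq 0 \qquad \text{for all } i\in N \text{ and } y\in K_i.
\end{equation}
If $X_j\leq\varepsilon$, then some player $i$ with $v_{i,j}>0$ has $x_{i,j}\leq\varepsilon/2<v_{i,j}$. For this player $g_{i,j}\geq v_{i,j}/(2\varepsilon)>1$, so raising her bid on $j$ to $v_{i,j}$ contradicts (\ref{eq:vicost}). Hence $X_j=p_j>0$ for all $j$, and (\ref{eq:tangent}) holds as before. The gain of player $i$ from deviating to $y \in K_i$ is then at most the left side of (\ref{eq:vicost}), which is nonpositive.
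\end{proof}

\appendix
\section{Appendix}

Brouwer's theorem states that every continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point. The usual derivation of Lemma \ref{lem:hs} is as follows.

\begin{proof}[Proof of Lemma \ref{lem:hs}]
Let $\pi_i(z)$ be the point of $K_i$ nearest to $z \in \mathbb{R}^m$. As a projection onto a closed convex set, $\pi_i$ is continuous and satisfies $(z-\pi_i(z))\cdot(y-\pi_i(z))\leq 0$ for all $y\in K_i$. By Brouwer's theorem there is an $x \in K$ with $x_i=\pi_i(x_i+g_i(x))$ for every $i$. Taking $z=x_i+g_i(x)$ gives $g_i(x)\cdot(y-x_i)\leq 0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BFLM12}
S.~Br\^{a}nzei, C.~Forero, K.~Larson, and P.~B. Miltersen.
\newblock Equilibria of Chinese auctions.
\newblock arXiv:1208.0296, 2012.

\bibitem{BGM17}
S.~Br\^{a}nzei, V.~Gkatzelis, and R.~Mehta.
\newblock Nash social welfare approximation for strategic agents.
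\newblock In {\em ACM EC}, 2017. arXiv:1607.01569.

\bibitem{DGLLQ24}
X.~Deng, H.~Gan, N.~Li, W.~Li, and Q.~Qi.
\newblock Competition among pairwise lottery contests.
\newblock In {\em AAAI}, 2024. arXiv:2312.11953.

\bibitem{FLZ05}
M.~Feldman, K.~Lai, and L.~Zhang.
\newblock A price-anticipating resource allocation mechanism for distributed shared clusters.
\newblock In {\em ACM EC}, 2005. arXiv:cs/0502019.

\bibitem{Ghosh26}
A.~Ghosh.
\newblock Continuous best-response dynamics in concave games.
\newblock arXiv:2612.39751, 2026.

\bibitem{HS66}
P.~Hartman and G.~Stampacchia.
\newblock On some non-linear elliptic differential-functional equations.
\newblock {\em Acta Mathematica}, 115:271--310, 1966.

\bibitem{HR89}
A.~Hillman and J.~Riley.
\newblock Politically contestable rents and transfers.
\newblock {\em Economics and Politics}, 1(1):17--39, 1989.

\bibitem{Matros07}
A.~Matros.
\newblock Chinese auctions.
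\newblock Mimeo, University of Pittsburgh, 2007.

\bibitem{Reny99}
P.~J. Reny.
\newblock On the existence of pure and mixed strategy Nash equilibria in discontinuous games.
\newblock {\em Econometrica}, 67(5):1029--1056, 1999.

\bibitem{Rosen65}
J.~B. Rosen.
\newblock Existence and uniqueness of equilibrium points for concave $n$-person games.
\newblock {\em Econometrica}, 33(3):520--534, 1965.

\bibitem{SS77}
L.~Shapley and M.~Shubik.
\newblock Trade using one commodity as a means of payment.
\newblock {\em Journal of Political Economy}, 85(5):937--968, 1977.

\bibitem{Tullock80}
G.~Tullock.
\newblock Efficient rent seeking.
\newblock In J.~M. Buchanan, R.~D. Tollison, and G.~Tullock, editors, {\em Toward a Theory of the Rent-Seeking Society}, pages 97--112. Texas A\&M University Press, 1980.

\bibitem{XZZ22}
J.~Xu, Y.~Zenou, and J.~Zhou.
\newblock Equilibrium characterization and shock propagation in conflict networks.
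\newblock {\em Journal of Economic Theory}, 206:105571, 2022.

\bibitem{Zhang05}
L.~Zhang.
\newblock The efficiency and fairness of a fixed budget resource allocation game.
\newblock In {\em ICALP}, 2005.

\end{thebibliography}
\end{document}
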